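# THE OPTIMAL ORDER OF SPLITTING METHODS BUILT FROM NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an evolution equation governed by a sum of maximal monotone operators in a Hilbert space can be solved when the summands are accessible only through their semigroups. We assume that the velocity of the solution splits into square integrable sections of the summands. A product of Mann steps with exponentially distributed times then has root mean square error $O(n^{-1/2})$ after $n$ cycles. In infinite dimension no adaptive randomized algorithm has a better worst-case order, even if every query returns a whole orbit. For uniformly bounded monotone mappings, the Lie–Trotter formula is optimal in the same sense up to a factor $\sqrt{\log n}$. Without boundedness, and already in the plane, no uniform rate holds for unaveraged products or for deterministic algorithms that use finitely many semigroup values. We also prove mean square convergence to the nearest solution of a generalized equilibrium problem coupled to a semigroup. This requires a maximal monotone sum that has a zero, but no common solution of the separate problems.

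**Key Words and Phrases:** Nonexpansive semigroup, Trotter product formula, Mann iteration, maximal monotone operator, lower bound, generalized equilibrium problem.

**2020 Mathematics Subject Classification:** 47H20, 47H05, 47J25, 65J08, 65Y20.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Every nonexpansive semigroup on a nonempty closed convex subset of $H$ is the solution semigroup $S_A$ of $u'+Au\ni0$ for a unique maximal monotone operator $A$. Given maximal monotone operators $A_1,\dots,A_m$, we consider the *splitting problem*: approximate the solution of

$$u'(s)+A_1u(s)+\dots+A_mu(s)\ni0,\qquad 0\le s\le T, \tag{1.1}$$

by using the summands one at a time. By a *solution* we mean an absolutely continuous curve $u$ together with $a_1,\dots,a_m\in L^2(0,T;H)$ such that $a_i(s)\in A_iu(s)$ and $u'=-\sum_ia_i$ almost everywhere. Its *size* is

$$L=\Big(\frac1T\int_0^T\Big(\sum_{i=1}^m\|a_i(s)\|\Big)^2ds\Big)^{1/2}. \tag{1.2}$$

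A bound on $L$ does not bound the operators away from the solution. Differential operators and normal cones are therefore allowed.

In 1959, Trotter [20] studied the product formula

$$u(T)=\lim_{n\to\infty}\big(S_{A_2}(T/n)S_{A_1}(T/n)\big)^nu(0) \tag{1.3}$$

for linear semigroups. Nonlinear convergence theorems were proved by Brézis and Pazy [3], Kato and Masuda [9] and Kobayashi [10]. In 1972, Kurtz [11] gave a linear version with random times. For schemes made of resolvents and forward steps, error bounds of order $1/2$ are familiar [4, 5, 16], and Rulla [17] showed that this order is sharp for the implicit Euler method.

Semigroup values are also used to solve stationary problems. In 2003, Nakajo and Takahashi [13] computed common fixed points from Bochner integrals of orbits. In 2008, Saejung [18] replaced each integral by one value $S(t_n)x_n$, with suitably varying times. In 2012, Katchang and Kumam [8] combined this with the resolvent $T_r$ of an equilibrium problem and three inverse-strongly monotone mappings $G,B_1,B_2$. The inner step of their hybrid method is

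$$\begin{cases}u_n=T_{r_n}(x_n-r_nGx_n),\\ v_n=P_C(u_n-\lambda_nB_1u_n),\quad z_n=P_C(v_n-\beta_nB_2v_n),\\ y_n=\alpha_nu_n+(1-\alpha_n)S(t_n)z_n.\end{cases} \tag{1.4}$$

They assume that all four underlying problems have a common solution.

The step (1.4) is a product formula with two features that (1.3) lacks: a Mann average [12] and varying times. This raises three questions. What can such steps compute when the operators pull against one another? How much is lost by giving up the integrals? Can a different use of the semigroups do better?

In this paper we answer these questions for (1.1), in the worst case over problems of a given size $L$.

1. Mann steps with exponentially distributed times give a root mean square error of at most $\sqrt{2(m+1)}\,TL/\sqrt n$ after $n$ cycles (Theorem 3.1). For subdifferentials, fixed times suffice.
2. In infinite dimension, no algorithm that sees $n$ whole orbits has a better order, even for a convex gradient flow with a constant force. For uniformly bounded monotone mappings the same holds up to a factor $\sqrt{\log n}$ (Theorem 3.3). This covers Strang splitting, extrapolation, adaptive times and arbitrary integrals of orbits.
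3. In general, neither the random times nor the averaging can be dropped from the formula. In dimension at least two, every deterministic algorithm that uses finitely many semigroup values has a worst-case error bounded away from zero (Theorem 3.5). The same is true of unaveraged products such as (1.3), even with random times (Proposition 3.6).

Thus, for this class, one random value of an orbit is as useful as the whole orbit up to a constant factor, whereas finitely many deterministic values are not. In Section 3.4 we apply the method to the data of (1.4) without assuming a common solution.

Several ingredients are borrowed. Step size resonance is a known defect of splitting methods [6], and exponential times are used against resonance in [1]. The device of revealing hidden coordinates one query at a time goes back to Nemirovsky and Yudin [14]. The new difficulty is that a query here follows the operator for infinite time. Section 3.4 uses Halpern's anchoring [7] and Passty's averaging argument [15]. We know of no earlier rate for splitting by nonlinear semigroups under (1.2) alone, and of no earlier lower bound for all such methods.

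## 2. Preliminaries

We identify an operator with its graph. We write $P_C$ and $N_C$ for the metric projection and the normal cone of a closed convex set $C$, and $P_A$ for the projection onto $\overline{D(A)}$. A mapping $G$ is *$\beta$-inverse-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\beta\|Gx-Gy\|^2$. Equivalently, $I-2\beta G$ is nonexpansive. By Kirszbraun's theorem, such a mapping extends to $H$ with the same $\beta$.

**Lemma 2.1.** (See Brézis [2, Chapter III].) *Let $A$ be maximal monotone, $(u,a)\in A$, $y\in\overline{D(A)}$ and $t>0$.*

(1) *We have $\|S_A(t)y-u\|\le\|y-u\|+t\|a\|$ and*

$$\|S_A(t)y-u\|^2\le\|y-u\|^2-2\int_0^t\langle a,S_A(s)y-u\rangle\,ds. \tag{2.1}$$

(2) *The orbit $x(s)=S_A(s)u$ solves $x'+Ax\ni0$, and $\|x'\|\le\|a\|$ almost everywhere.*

(3) *If $v,w$ are absolutely continuous, $v'+Av\ni g$ and $w'+Aw\ni h$ with $g,h$ integrable, then $\|v(t)-w(t)\|\le\|v(0)-w(0)\|+\int_0^t\|g-h\|$.*

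(4) *If $A=\partial\varphi$ with $\varphi$ proper, convex and lower semicontinuous, then*

$$\|S_A(t)y-u\|^2\le\|y-u\|^2+2t\big(\varphi(u)-\varphi(S_A(t)y)\big). \tag{2.2}$$

For a bifunction $F:C\times C\to\mathbb R$ on a nonempty closed convex set $C$, we use the customary conditions:

(A1) $F(x,x)=0$;
(A2) $F(x,y)+F(y,x)\le0$;
(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2.** (See Takahashi, Takahashi and Toyoda [19].) *Under (A1)–(A4), the operator*

$$A_Fx=\{\xi\in H:F(x,y)\ge\langle\xi,y-x\rangle\ \ \forall y\in C\},\qquad x\in C,$$

*with $A_Fx=\emptyset$ outside $C$, is maximal monotone. Its resolvent $T_rz=(I+rA_F)^{-1}z$ is the unique $x\in C$ with $F(x,y)+\frac1r\langle y-x,x-z\rangle\ge0$ for all $y\in C$.*

Let $A$ be maximal monotone and $\tau>0$. A *$\tau$-step* of $A$ is any of the following mappings $M:H\to H$:

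(a) $My=\frac12y+\frac12S_A(\sigma)P_Ay$, where $\sigma$ is an exponential random variable with mean $2\tau$;

(b) the same mapping with $\sigma=2\tau$, if $A$ is a subdifferential;

(c) the expectation of the mapping in (a), which is a Bochner integral;

(d) the resolvent $(I+\tau A)^{-1}$;

(e) the forward step $I-\tau A$, if $A:H\to H$ is $\beta$-inverse-strongly monotone and $\tau\le\beta$.

Every application of a step of type (a) uses a new independent time.

**Lemma 2.3.** *Let $M$ be a $\tau$-step of $A$. For all $y,w\in H$ and $(u,a)\in A$,*

$$\mathbb E\|My-(w-\tau a)\|^2\le\|y-w\|^2+2\|w-u\|^2+2\tau^2\|a\|^2. \tag{2.3}$$

*Proof.* Put $d=My-y$, $c=w-u$ and $\Delta=\|My-w+\tau a\|^2-\|y-w\|^2$. Expanding the squares gives

$$\Delta=\|My-u\|^2-\|y-u\|^2+2\tau\langle a,y-u\rangle-2\langle c-\tau a,d\rangle+\|c-\tau a\|^2-\|c\|^2. \tag{2.4}$$

In case (a), put $Y=S_A(\sigma)P_Ay$. For a continuous function $g$ of at most linear growth,

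$$\mathbb E\int_0^\sigma g(s)\,ds=\int_0^\infty g(s)e^{-s/(2\tau)}ds=2\tau\,\mathbb Eg(\sigma).$$

Since $\|P_Ay-u\|\le\|y-u\|$, Lemma 2.1(1) yields

$$\mathbb E\|Y-u\|^2\le\|y-u\|^2-4\tau\,\mathbb E\langle a,Y-u\rangle. \tag{2.5}$$

In case (b), (2.5) follows from (2.2) and $\varphi(Y)\ge\varphi(u)+\langle a,Y-u\rangle$. In both cases $Y=y+2d$ and

$$\|My-u\|^2=\tfrac12\|y-u\|^2+\tfrac12\|Y-u\|^2-\|d\|^2.$$

Substituting in (2.4), we obtain

$$\begin{aligned}\mathbb E\Delta&\le\mathbb E\big(-2\langle c+\tau a,d\rangle-\|d\|^2\big)+\|c-\tau a\|^2-\|c\|^2\\&\le\|c+\tau a\|^2+\|c-\tau a\|^2-\|c\|^2=\|c\|^2+2\tau^2\|a\|^2.\end{aligned}$$

Case (c) follows from (a) by Jensen's inequality.

In case (d), $-d/\tau\in A(My)$. By monotonicity,

$$\|My-u\|^2-\|y-u\|^2=2\langle d,My-u\rangle-\|d\|^2\le-2\tau\langle a,y-u+d\rangle-\|d\|^2.$$

Hence $\Delta\le\|c-\tau a\|^2-\|c+d\|^2\le2\|c\|^2+2\tau^2\|a\|^2$.

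In case (e), put $g=\tau(Ay-a)$, so that $\langle g,y-u\rangle\ge\|g\|^2$. Then

$$\Delta=\|y-w-g\|^2-\|y-w\|^2\le2\langle g,c\rangle-\|g\|^2\le\|c\|^2.\qquad\square$$

We next describe the algorithms covered by the lower bounds. A *value query* to $A$ submits $(y,t)\in H\times[0,\infty)$ and receives $S_A(t)P_Ay$. An *orbit query* submits $y$ and receives the entire curve $S_A(\cdot)P_Ay$ on $[0,\infty)$. An algorithm has no other access to $A$. Its queries and its output are Borel functions of the previous answers and, if it is *randomized*, of a random seed. Arithmetic is exact and free, and queries need not lie in the span of earlier answers.

Let $E=\mathbb Re_0\oplus E_1\oplus\dots\oplus E_{n+1}$ be an orthogonal sum of finite-dimensional spaces, with $\|e_0\|=1$. Let $Q_k$ be the projection onto $\mathbb Re_0\oplus E_1\oplus\dots\oplus E_k$. An everywhere defined maximal monotone operator $A$ on $E$ is a *chain with tolerance $\theta>0$* if there are everywhere defined maximal monotone operators $A^k=Q_kA^kQ_k$, $1\le k\le n$, such that

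$$\|y-Q_{k-1}y\|\le\theta\quad\Longrightarrow\quad S_A(t)y=S_{A^k}(t)y\ \text{ for all }t\ge0. \tag{2.6}$$

**Lemma 2.4.** *Let $H$ have an orthonormal basis $e_0,e_1,e_2,\dots$, let $A$ be a chain with tolerance $\theta$, and let $\eta>0$. For every randomized algorithm with $n$ orbit queries there is a linear isometry $U:E\to H$, with $Ue_0=e_0$, such that the output $X$ for the operator $UAU^*$ satisfies*

$$\mathbb P\big(\|(I-Q_n)U^*X\|\le\theta\big)\ge1-\eta.$$

*Proof.* The semigroup of $UAU^*$ is $y\mapsto y-UU^*y+US_A(t)U^*y$, and likewise for $A^k$. We define $U$ block by block while running the algorithm, and answer the $k$-th query with the semigroup of $UA^kU^*$. This answer requires $U$ only on the range of $Q_k$.

Let $Y_k$ be the $k$-th query of this run, and let $Y_{n+1}$ be its output. The random vector $Y_k$ is determined once $U$ is known on $E_1,\dots,E_{k-1}$. Choose $d_k$, larger than all basis indices used so far, such that

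$$\mathbb P\Big(\sum_{j>d_k}\langle Y_k,e_j\rangle^2>\theta^2\Big)\le\frac\eta{n+1}.$$

Let $U$ map an orthonormal basis of $E_k$ to basis vectors with indices greater than $d_k$. All later blocks then also receive indices greater than $d_k$.

With probability at least $1-\eta$, we have $\|(I-Q_{k-1})U^*Y_k\|\le\theta$ for every $k\le n+1$. On this event, (2.6) shows that all answers agree with those for $UAU^*$. Hence $X=Y_{n+1}$ there. $\square$

## 3. Main results

### 3.1. The Mann type product formula.

For each $i$ choose an admissible type of step for $A_i$. Write $\Phi_\tau=M_m\cdots M_1$ for the product of the corresponding $\tau$-steps. Type (a) is always admissible and costs one value query.

**Theorem 3.1.** *Let $A_1,\dots,A_m$ be maximal monotone and let $u$ be a solution of (1.1) of size $L$. Put $\tau=T/n$, $x_0=u(0)$ and $x_{k+1}=\Phi_\tau x_k$. Then*

$$\max_{k\le n}\mathbb E\|x_k-u(k\tau)\|^2\le\frac{2(m+1)T^2L^2}{n}. \tag{3.1}$$

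*Moreover, for every $r>0$,*

$$\mathbb P\Big(\max_{k\le n}\|x_k-u(k\tau)\|\ge r\Big)\le\frac{2(m+1)T^2L^2}{nr^2}.$$

*Proof.* Let $\rho=\sum_i\|a_i\|$ and $I=[k\tau,(k+1)\tau]$. Put

$$y_0=x_k,\qquad y_i=M_iy_{i-1},\qquad w_i=u(k\tau)-\sum_{j\le i}\int_Ia_j.$$

Then $w_0=u(k\tau)$ and $w_m=u((k+1)\tau)$. For $s\in I$,

$$w_{i-1}-u(s)=\sum_{j\ge i}\int_{k\tau}^sa_j-\sum_{j<i}\int_s^{(k+1)\tau}a_j,$$

so $\|w_{i-1}-u(s)\|^2\le\tau\int_I\rho^2$.

Apply (2.3) to $y_{i-1}$, $w_{i-1}$ and the pair $(u(s),a_i(s))\in A_i$, and average over $s\in I$. The average of $w_{i-1}-\tau a_i(s)$ is $w_i$. By convexity of the squared norm,

$$\mathbb E\big(\|y_i-w_i\|^2\mid\text{the past}\big)\le\|y_{i-1}-w_{i-1}\|^2+2\tau\int_I\rho^2+2\tau\int_I\|a_i\|^2.$$

Combining these inequalities for $i=1,\dots,m$, we see that

$$\|x_k-u(k\tau)\|^2+2(m+1)\tau\int_{k\tau}^T\rho^2$$

is a nonnegative supermartingale. Its initial value is the right side of (3.1). This proves (3.1), and the maximal inequality for nonnegative supermartingales gives the second assertion. $\square$

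**Remark 3.2.** Suppose that every $A_i$ has domain $H$ and that all its values have norm at most $K$. For the plain step $M=S_{A_i}(\tau)$ we have $\|d\|\le\tau K$, and (2.1) and (2.4) give $\Delta\le(\|c\|+2\tau K)^2$. The same proof, with $\|c\|\le m\tau K$, recovers the expected bound for the Lie–Trotter formula: its error is at most $\sqrt m\,(m+2)TK/\sqrt n$.

### 3.2. Optimality among all algorithms.

The lower bounds use only the problem

$$u'+Au\ni e_0,\qquad u(0)=0,\qquad 0\le s\le1, \tag{3.2}$$

where $e_0$ is a known unit vector and $0\in A0$. This is (1.1) with $A_1=A$ and $A_2\equiv-e_0$. By Lemma 2.1(2), $\|u'\|\le1$. Hence $\|a_1\|=\|e_0-u'\|\le2$ and $L\le3$.

**Theorem 3.3.** *Let $H$ be separable and infinite-dimensional, let $n\ge1$ and $\eta>0$. Consider any randomized algorithm for (3.2) that makes $n$ orbit queries to $A$, and denote its output by $X$.*

(i) *There is a function $f:H\to\mathbb R$, the maximum of finitely many continuous affine functions, with $0\in\partial f(0)$, such that for $A=\partial f$*

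$$\mathbb P\Big(\|X-u(1)\|\ge\frac1{9\sqrt n}\Big)\ge1-\eta.$$

(ii) *There is a Lipschitz monotone mapping $A:H\to H$, with $A0=0$ and $\|Ax\|\le2$ for all $x$, such that*

$$\mathbb P\Big(\|X-u(1)\|\ge\frac1{300\sqrt{n\log(n+1)}}\Big)\ge1-\eta.$$

*Proof.* Let $A$ be a chain on $E$ with tolerance $\theta$, and let $u$ solve (3.2) in $E$. Then $Uu$ solves (3.2) for $UAU^*$. By Lemma 2.4, for a suitable $U$ the error is at least

$$\|(I-Q_n)u(1)\|-\theta \tag{3.3}$$

with probability at least $1-\eta$. It remains to construct two chains.

**Part (i).** Let $N=2n$, and let $E$ have the orthonormal basis $e_0,p_1,q_1,\dots,p_N,q_N$. Put $E_j=\operatorname{span}\{p_j,q_j\}$ for $j\le n$, and let $E_{n+1}$ be spanned by the remaining pairs. For $1\le j\le N$, define

$$g_{2j-1}=e_0+\tfrac14p_j+\tfrac12q_j,\qquad g_{2j}=e_0+\tfrac14p_j-\tfrac12q_j,$$

and $\ell_i(x)=\langle g_i,x\rangle-3j\theta$ for $i\in\{2j-1,2j\}$. Set

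$$f_k=\max\Big\{0,\ \max_{i\le2k}4^{2N-i}\ell_i\Big\},\qquad f=f_N,\qquad A^k=\partial f_k,\qquad A=\partial f.$$

Note that $f(0)=0=\min f$. Each pair of pieces is designed to push the $e_0$-coordinate low enough that no later piece is needed.

*Step 1. The orbits of $A^k$.* We have $\|g_i\|^2=21/16$ and $\langle g_i,g_{i'}\rangle\ge13/16$. Thus the vectors $h_i=4^{2N-i}g_i$ satisfy

$$\langle h_{i'},h_i\rangle>\|h_i\|^2\qquad\text{for }i'<i. \tag{3.4}$$

At a point where $f_k>0$, take the largest index $i$ that attains the maximum, and move with velocity $-h_i$. By (3.4), the pieces of smaller index decrease faster than the $i$-th piece. So the $i$-th piece remains maximal until a piece of larger index catches up or the value $0$ is reached. In the first case we repeat the construction, and in the second we stop.

The resulting curve solves $x'\in-\partial f_k(x)$, so it is the orbit. Therefore every orbit is a polygon that uses the directions $-g_i$ in increasing order of $i$ and then rests.

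*Step 2. The chain property.* Suppose that $\|y-Q_{k-1}y\|\le\theta$, and let $x(t)=S_{A^k}(t)y$. Put $s(t)=\langle e_0,x(t)\rangle-3k\theta$. Let $\mu(t),\nu(t)\ge0$ be the multiples of $-g_{2k-1}$ and $-g_{2k}$ travelled up to time $t$. Along the orbit,

$$\ell_{2k-1}=s+\varepsilon_1-\tfrac5{16}\mu+\tfrac3{16}\nu,\qquad\ell_{2k}=s+\varepsilon_2+\tfrac3{16}\mu-\tfrac5{16}\nu,$$

with constants $|\varepsilon_1|,|\varepsilon_2|\le\theta$. We claim that

$$\ell_{2k}\ge s-2\theta\quad\text{whenever }s\ge0. \tag{3.5}$$

This is clear while $\nu=0$. Otherwise, let $s_1$ be the value of $s$ at the start of the segment with direction $-g_{2k}$. From then on $\mu$ is constant and $s=s_1-\nu$, so $s\ge0$ implies $0\le\nu\le s_1$. At the start of that segment we have $4\ell_{2k-1}\le\ell_{2k}$, which gives $3s_1\le5\theta+\frac{23}{16}\mu$. Consequently,

$$\tfrac3{16}\mu\ge\frac{9s_1-15\theta}{23}\ge\tfrac5{16}\nu-\theta,$$

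and (3.5) follows.

The coordinates along $p_j,q_j$ with $j>k$ do not move. Hence, for $i>2k$,

$$\ell_i\le s-2\theta\le\max\{0,\ell_{2k}\}.$$

These pieces also have smaller weights, so $f=f_k$ along the orbit. Since $f\ge f_k$ everywhere, $\partial f_k(x(t))\subset\partial f(x(t))$. This proves (2.6).

*Step 3. The solution.* Put

$$z=12\theta\sum_{j=1}^Njp_j,\qquad v=\frac{e_0-4\sum_{j=1}^Np_j}{16N+1}.$$

Every $\ell_i$ vanishes on the line $z+\mathbb Rv$, and

$$e_0-v=\frac8{16N+1}\sum_{i=1}^{2N}g_i\in\operatorname{conv}\{0,h_1,\dots,h_{2N}\}=\partial f(z+tv). \tag{3.6}$$

Thus $z+tv$ solves the inclusion in (3.2) with initial value $z$. By Lemma 2.1(3), $\|u(1)-v\|\le2\|z\|$. Finally,

$$\|(I-Q_n)v\|=\frac{4\sqrt n}{32n+1}>\frac1{9\sqrt n}.$$

For sufficiently small $\theta$, (3.3) proves (i).

**Part (ii).** Put

$$R=\lceil1000\log(n+1)\rceil,\qquad T=4nR,\qquad N=2T,\qquad\kappa=\frac1{8N^3},\qquad D=2\log\frac8\kappa.$$

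Since $R\ge694$, we have $e^2D\le45\log n+45\log(32R)\le R$. We first work on the time interval $[0,T]$ and rescale at the end.

*Step 1. The operator.* Let $K\le N$. For $\ell=(\ell_0,\dots,\ell_K)\in\mathbb R^{K+1}$, define the running maxima and their increments by

$$r_{-1}=\big(\max_j\ell_j-1\big)_+,\qquad r_j=\max\{r_{j-1},\ell_j\},\qquad\pi_j(\ell)=r_j-r_{j-1}.$$

Then

$$\pi_j\ge0,\qquad\sum_j\pi_j=\min\big\{1,(\max_j\ell_j)_+\big\}. \tag{3.7}$$

The mapping $\pi$ is continuous and piecewise affine. Consider a region where the numbers $0,\ell_j,\ell_j-1$ are distinct and have a fixed order. Let $j_1<\dots<j_b$ be the indices, if any, with $\pi_j>0$. Then $\pi_{j_i}=\ell_{j_i}-\ell_{j_{i-1}}$ for $i\ge2$, and $\pi_{j_1}$ equals either $\ell_{j_1}$ or $\ell_{j_1}-\ell_{j_b}+1$.

So the derivative of $I-\pi$ is a truncated or cyclic shift on these coordinates, and the identity on the others. It follows that $I-\pi$ is nonexpansive. Hence $\pi$ is monotone and $2$-Lipschitz.

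Let $E$ have the orthonormal basis $e_0,p_1,\dots,p_N$, with coordinates $\xi_0,\dots,\xi_N$. For $k\le n$, let $E_k$ be spanned by the $p_j$ with $(k-1)R<j\le kR$, and let $E_{n+1}$ be spanned by the rest. Define

$$\ell_0(x)=2\xi_0-2,\qquad\ell_j(x)=\xi_0-\xi_j-j\kappa\quad(1\le j\le N).$$

Their gradients are $g_0=2e_0$ and $g_j=e_0-p_j$. Let $A^k$ and $A$ be the mapping

$$x\longmapsto\sum_{j=0}^K\pi_j\big(\ell_0(x),\dots,\ell_K(x)\big)g_j$$

for $K=kR$ and $K=N$, respectively. Each has the form $\Gamma^*\pi(\Gamma x-o)$, where $o$ is a fixed vector and $\Gamma$ is linear with $\|\Gamma\|\le2\sqrt N$. Thus each is monotone and Lipschitz. Each vanishes at $0$ and is bounded by $2$, by (3.7).

*Step 2. The chain property, with tolerance $\kappa/4$.* Put $J=(k-1)R$ and $K=kR$. Follow an orbit of $A^k$ with $|\xi_j(0)|\le\kappa/4$ for all $j>J$. Along it, $\xi_0'\le-\sum_j\pi_j$ and $\xi_j'=\pi_j$ for $1\le j\le K$, while the later coordinates are constant. Write

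$$z_j=\xi_j-\xi_j(0)\ge0,\qquad s=\xi_0-(K+\tfrac12)\kappa.$$

The function $s$ is nonincreasing, and

$$\ell_j\le s-\kappa/4\ \text{ for }j>K,\qquad\quad\ell_K\ge s\ \text{ if }z_K\le\kappa/4. \tag{3.8}$$

We claim that $z_K<\kappa/4$ as long as $s\ge\kappa/4$. If not, there is a first time $t_1$ with $z_K(t_1)=\kappa/4$, and $s(t_1)\ge\kappa/4$.

While $\xi_0\ge2$, we have $\ell_j<\xi_0\le\ell_0$, and therefore $\pi_j=0$, for $J<j\le K$. So $t_0=\inf\{t:\xi_0(t)<2\}$ is at most $t_1$, and $z_j(t_0)=0$ for these $j$. On $[t_0,t_1]$ we have $\kappa/4\le s\le2$. By (3.7) and (3.8), $s'\le-\min\{1,s\}\le-s/2$ there. Hence $t_1-t_0\le D$.

On the other hand, $z_{J+1}'\le1$, and for $J+1<j\le K$,

$$z_j'\le(\ell_j-\ell_{j-1})_+=(\xi_{j-1}-\xi_j-\kappa)_+\le z_{j-1}.$$

Integrating $R$ times gives

$$z_K(t_1)\le\frac{D^R}{R!}\le\Big(\frac{eD}R\Big)^R\le e^{-R}\le e^{-D}=\frac{\kappa^2}{64}<\frac\kappa4.$$

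This contradiction proves the claim.

By (3.8), we now have $\ell_j\le\max\{0,\ell_K\}$ at all times for every $j>K$. These pieces neither change $r_{-1}$ nor raise the running maximum. Thus $A=A^k$ along the orbit, and (2.6) holds.

*Step 3. The solution.* Let $u'+Au=e_0$ on $[0,T]$ with $u(0)=0$. Let $\Pi_t$ be a Poisson variable with mean $t$, and let $w(t)\in E$ have the coordinates $w_j(t)=\mathbb P(\Pi_t>j)$. Then $w(0)=0$,

$$w_0'=1-w_0,\qquad w_j'=w_{j-1}-w_j,\qquad1>w_0\ge\dots\ge w_N\ge0.$$

Let $\widetilde A$ be defined as $A$ but with $\kappa=0$. For this operator, at the point $w(t)$, we have $\pi_0=0$ and $\pi_j=w_{j-1}-w_j$ for $j\ge1$. Therefore $w'+\widetilde Aw=(1-w_N)e_0$. Moreover,

$$\int_0^Tw_N=\mathbb E(\Pi_T-N-1)_+\le\frac{\mathbb E(\Pi_T-T)^2}{4T}=\frac14,$$

and

$$\|Ax-\widetilde Ax\|\le2\sqrt N\cdot2\kappa N^{3/2}=\frac1{4T}\qquad\text{for all }x.$$

By Lemma 2.1(3), $\|u(T)-w(T)\|\le1/2$. Chebyshev's inequality gives $w_j(T)\ge1-4/T\ge3/4$ for $nR<j\le2nR$. Hence

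$$\|(I-Q_n)u(T)\|\ge\tfrac38\sqrt T-\tfrac12.$$

Finally, the mapping $x\mapsto A(Tx)$ is bounded by $2$ and is a chain with tolerance $\kappa/(4T)$. Its solution of (3.2) is $u(Tt)/T$. For this chain, (3.3) is at least

$$\frac{\frac38\sqrt T-1}{T}\ge\frac1{4\sqrt T}=\frac1{8\sqrt{nR}}\ge\frac1{300\sqrt{n\log(n+1)}}.\qquad\square$$

**Remark 3.4.** By (ii) and Remark 3.2, the Lie–Trotter formula is optimal for uniformly bounded monotone mappings, up to a factor $\sqrt{\log n}$.

The Lipschitz constants of $f$ in (i) and of $A$ in (ii) depend on $n$. We do not determine the optimal order for subdifferentials of convex functions with a fixed Lipschitz constant.

The theorem concerns access through semigroups only. Indeed, (3.6) gives $(I+\partial f)^{-1}(e_0+z)=z+v$, so the single resolvent value $(I+\partial f)^{-1}e_0$ lies within $2\|z\|$ of $v$. The proof therefore also gives the bound in (i) for the task of computing this resolvent value from $n$ orbits.

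### 3.3. The need for random times and for averaging.

**Theorem 3.5.** *Let $\dim H\ge2$. Consider any deterministic algorithm for (3.2) that stops after finitely many value queries, whose number may depend on the answers. There is a Lipschitz monotone mapping $A:H\to H$, with $A0=0$, for which its output satisfies $\|X-u(1)\|\ge3/10$.*

*Proof.* Our operators act on a plane containing $e_0$ and are zero on its orthogonal complement. So it suffices to work in that plane, which we identify with $\mathbb C$.

Run the algorithm for $Az=z$, whose semigroup is $z\mapsto e^{-t}z$. Let $(y_j,t_j)$ be its queries. Let $\Lambda$ be the finite set of all numbers $\log|y_j|$ and $\log|y_j|-t_j$ with $y_j\ne0$.

By simultaneous Diophantine approximation, there are arbitrarily large $\omega$ for which all the numbers $\omega r$, $r\in\Lambda$, are arbitrarily close to $2\pi\mathbb Z$. Using small multiples of fixed bump functions, we obtain $\omega\ge101$ and a smooth compactly supported function $\phi$ with $|\phi'|,|\phi''|\le1$ such that

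$$\Theta(r):=\omega r+\phi(r)\in2\pi\mathbb Z\qquad\text{for all }r\in\Lambda.$$

Define $\widehat Az=(1+i\Theta'(\log|z|))z$ and $\widehat A0=0$. This mapping is smooth and Lipschitz. It is monotone, because for $z\ne0$

$$\langle\widehat A'(z)h,h\rangle=|h|^2+\phi''(\log|z|)\frac{\langle z,h\rangle\langle iz,h\rangle}{|z|^2}\ge\frac12|h|^2.$$

Its semigroup is

$$S_{\widehat A}(t)z=e^{-t}z\exp\big(i\Theta(\log|z|-t)-i\Theta(\log|z|)\big).$$

Thus the algorithm receives the same answers for $\widehat A$ as for $A$, and returns the same output.

For $A$, the solution is $u(1)=(1-e^{-1})e_0$. For $\widehat A$, the solution $\widehat u$ satisfies

$$(\omega-1)|\widehat u|\le|\widehat A\widehat u|=|e_0-\widehat u'|\le2.$$

So $|u(1)-\widehat u(1)|\ge1-e^{-1}-1/50>3/5$, and one of the two errors is at least $3/10$. $\square$

**Proposition 3.6.** *For every $n\ge1$ and $\varepsilon>0$ there are maximal monotone operators $A_1,A_2$ on $\mathbb R^2$, whose domain is the same closed half-plane, with the following properties. The curve $u\equiv0$ is a solution of (1.1) of size $2$. For all indices $i_j\in\{1,2\}$ and all times $t_j\ge0$,*

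$$\big\|S_{A_{i_n}}(t_n)\cdots S_{A_{i_1}}(t_1)0\big\|\ge t_1+\dots+t_n-\varepsilon.$$

*Proof.* Let $C=\{(\xi_1,\xi_2):\xi_1\ge0\}$ and $V(\xi_1,\xi_2)=(-\omega\xi_2,\ \omega\xi_1+1)$, where $\omega>0$. The linear part of $V$ is skew, so $A_1=N_C-V$ and $A_2=N_C+V$ are maximal monotone. The sections $-V(0)$ and $V(0)$ make $u\equiv0$ a solution of size $2$.

An orbit of $A_1$ turns counterclockwise about $c=(-1/\omega,0)$ until it meets the half-axis $\{\xi_1=0,\ \xi_2\ge0\}$. This takes less than $\pi/\omega$ units of time. It then moves up this half-axis with unit speed. The orbits of $A_2$ are the mirror images in the $\xi_1$-axis.

The function $h(x)=(\|x-c\|^2-\omega^{-2})^{1/2}$ is constant during the turns and equals $|\xi_2|$ on the boundary of $C$. Hence the $j$-th factor increases $h$ by at least $t_j-\pi/\omega$. Since $h(0)=0$ and $\|x\|\ge h(x)-1/\omega$, it suffices to take $\omega\ge(n\pi+1)/\varepsilon$. $\square$

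In particular, for every fixed number of cycles, the error of (1.3) at $T=1$ can exceed $1$ on a problem of size $2$.

**Corollary 3.7.** *Let $H$ be separable and infinite-dimensional. Consider all problems (1.1) with $m=2$, $T=1$ and $u(0)=0$ that have a solution of size at most $3$. With $n$ queries to each operator, the optimal worst-case root mean square error for $u(1)$ satisfies the following bounds.*

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| Deterministic, value queries | $3/10$ | $3$ |
| Randomized, value queries | $1/(9\sqrt n)$ | $8/\sqrt n$ |
| Deterministic or randomized, orbit queries | $1/(9\sqrt n)$ | $8/\sqrt n$ |

*Proof.* The lower bounds follow from Theorem 3.5 and from Theorem 3.3(i) with $\eta\to0$. For the upper bounds, use the output $0$ in the first row, and Theorem 3.1 with steps of types (a) and (c) in the other two. $\square$

### 3.4. Equilibrium problems without a common solution.

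**Theorem 3.8.** *Let $A_1,\dots,A_m$ be maximal monotone and put $A=A_1+\dots+A_m$. Let $\lambda>0$, with $\lambda\le\beta$ for each step of type (e), and let $\tau_k=\lambda(k+1)^{-p}$. For $x_0\in H$, define*

$$y_k=\Phi_{\tau_k}x_k,\qquad x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}y_k. \tag{3.9}$$

(i) *If $p=1$ and $x_0=u+\lambda\sum_ia_i$ with $a_i\in A_iu$, then*

$$\mathbb E\|x_n-u\|^2\le\frac{2(m+1)\lambda^2}{n+1}\Big(\sum_i\|a_i\|\Big)^2.$$

(ii) *If $1/2<p<1$, $A$ is maximal monotone and $Z=A^{-1}0\ne\emptyset$, then $\mathbb E\|x_n-P_Zx_0\|^2\to0$.*

*Proof.* Let $u$ be any point with $a_i\in A_iu$ for all $i$, and put $a=\sum_ia_i$ and $\rho=\sum_i\|a_i\|$. Applying (2.3) successively with $w=u-\tau\sum_{j<i}a_j$ gives

$$\mathbb E\|\Phi_\tau y-(u-\tau a)\|^2\le\|y-u\|^2+2(m+1)\tau^2\rho^2. \tag{3.10}$$

(i) Here $(k+2)(x_{k+1}-u)=(k+1)(y_k-u+\tau_ka)$. By (3.10), the quantity $(k+1)^2\mathbb E\|x_k-u\|^2$ increases by at most $2(m+1)\lambda^2\rho^2$ at each step. Its initial value is at most $\lambda^2\rho^2$, and the assertion follows.

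(ii) Put $z=P_Zx_0$ and $d_k=\mathbb E\|x_k-z\|^2$. By (3.10),

$$\mathbb E\|y_k-z\|^2\le d_k+O(\tau_k^2). \tag{3.11}$$

Thus $d_{k+1}\le\max\{d_0,d_k\}+O(\tau_k^2)$. Since $\sum\tau_k^2<\infty$, both sequences in (3.9) are bounded in mean square. Consequently $\mathbb E\|x_{k+1}-y_k\|^2=O(k^{-2})$.

Fix $(u,a)\in A$ and put $b_k=\mathbb E\|x_k-u\|^2$. Expanding (3.10) and using the last estimate, we obtain

$$2\langle a,\mathbb Ex_{k+1}-u\rangle\le\frac{b_k-b_{k+1}}{\tau_k}+O\Big(\tau_k+\frac1{(k+1)\tau_k}\Big).$$

The remainder tends to zero. Summation by parts gives

$$\sum_{k<n}\frac{b_k-b_{k+1}}{\tau_k}\le\frac{\sup_kb_k}{\tau_{n-1}}=o(n).$$

Hence the bounded sequence $\bar x_n=\frac1n\sum_{k=1}^n\mathbb Ex_k$ satisfies $\limsup_n\langle a,\bar x_n-u\rangle\le0$ for every $(u,a)\in A$. By maximality, all its weak cluster points lie in $Z$. Therefore

$$\limsup_{n\to\infty}\langle x_0-z,\bar x_n-z\rangle\le0. \tag{3.12}$$

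Finally, (3.9), (3.11) and the inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ give

$$(k+2)d_{k+1}\le(k+1)d_k+O\big((k+1)\tau_k^2\big)+2\langle x_0-z,\mathbb Ex_{k+1}-z\rangle.$$

Sum over $k<n$ and divide by $n+1$. Since $(k+1)\tau_k^2\to0$, (3.12) implies $d_n\to0$. $\square$

By Remark 3.4, the order in (i) is optimal for algorithms using orbit queries in infinite dimension, already for $m=1$.

**Corollary 3.9.** *Let $C\subset H$ be nonempty, bounded, closed and convex, and let $S=S_A$ be a nonexpansive semigroup on $C$. Let $F$ satisfy (A1)–(A4), and let $G,B_1,B_2:C\to H$ be $\beta$-inverse-strongly monotone. Suppose that $A+A_F$ is maximal monotone, which holds if $F=0$ or if $C$ has nonempty interior. Then the set $Z$ of all $x\in C$ for which some $\xi\in Ax$ satisfies*

$$F(x,y)+\langle\xi+Gx+B_1x+B_2x,\ y-x\rangle\ge0\qquad\forall y\in C \tag{3.13}$$

*is nonempty, closed and convex. Let $\tau_k=\beta(k+1)^{-3/4}$, and let $\sigma_k$ be independent exponential times with means $2\tau_k$. For $x_0\in C$, define*

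$$\begin{cases}u_k=T_{\tau_k}(x_k-\tau_kGx_k),\\ v_k=P_C(u_k-\tau_kB_1u_k),\\ z_k=P_C(v_k-\tau_kB_2v_k),\\ y_k=\frac12z_k+\frac12S(\sigma_k)z_k,\\ x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}y_k.\end{cases}$$

*Then $\mathbb E\|x_k-P_Zx_0\|^2\to0$.*

*Proof.* Extend $G,B_1,B_2$ to $H$ with the same constant $\beta$. The iteration evaluates them only on $C$. It is (3.9) for the operators $G,A_F,B_1,N_C,B_2,N_C,A$.

Since $A_F+N_C=A_F$, their sum is $A+A_F+G+B_1+B_2$, and its zero set is $Z$. This sum is maximal monotone, because the last three terms are monotone and Lipschitz on $H$. Its domain is bounded, so it has a zero [2, Chapter II]. Theorem 3.8(ii) now applies.

It remains to check the two sufficient conditions. If $F=0$, then $A+A_F=A+N_C=A$. If $C$ has nonempty interior, then each $F(x,\cdot)$ is subdifferentiable there, so $\operatorname{int}C\subset D(A_F)$. The set $D(A)$ is dense in $C$ and therefore meets $\operatorname{int}D(A_F)$. The sum theorem [2, Chapter II] gives maximality. $\square$

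Every common solution in the sense of [8] solves (3.13). The set $Z$ may be larger than the set of common solutions, and it remains nonempty when no common solution exists.

## References

[1] N. Bou-Rabee, J.M. Sanz-Serna, *Randomized Hamiltonian Monte Carlo*, Ann. Appl. Probab., **27**(2017), 2159-2194.

[2] H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[3] H. Brézis, A. Pazy, *Semigroups of nonlinear contractions on convex sets*, J. Funct. Anal., **6**(1970), 237-281.

[4] A. Contreras, J. Peypouquet, *Forward-backward approximation of evolution equations in finite and infinite horizon*, arXiv:1912.06225.

[5] M. Eisenmann, T. Stillfjord, *A randomized operator splitting scheme inspired by stochastic optimization methods*, Numer. Math., **156**(2024), 435-461.

[6] B. García-Archilla, J.M. Sanz-Serna, R.D. Skeel, *Long-time-step methods for oscillatory differential equations*, SIAM J. Sci. Comput., **20**(1998), 930-963.

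[7] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[8] P. Katchang, P. Kumam, *Hybrid-extragradient type methods for a generalized equilibrium problem and variational inequality problems of nonexpansive semigroups*, Fixed Point Theory, **13**(2012), 107-120.

[9] T. Kato, K. Masuda, *Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals*, J. Math. Soc. Japan, **30**(1978), 169-178.

[10] Y. Kobayashi, *Product formula for nonlinear semigroups in Hilbert spaces*, Proc. Japan Acad. Ser. A, **58**(1982), 425-428.

[11] T.G. Kurtz, *A random Trotter product formula*, Proc. Amer. Math. Soc., **35**(1972), 147-154.

[12] W.R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc., **4**(1953), 506-510.

[13] K. Nakajo, W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl., **279**(2003), 372-379.

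[14] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] G.B. Passty, *Ergodic convergence to a zero of the sum of monotone operators in Hilbert space*, J. Math. Anal. Appl., **72**(1979), 383-390.

[16] J. Peypouquet, S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal., **17**(2010), 1113-1163.

[17] J. Rulla, *Error analysis for implicit approximations to solutions to Cauchy problems*, SIAM J. Numer. Anal., **33**(1996), 68-87.

[18] S. Saejung, *Strong convergence theorems for nonexpansive semigroups without Bochner integrals*, Fixed Point Theory Appl., **2008**(2008), Article ID 745010.

[19] S. Takahashi, W. Takahashi, M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl., **147**(2010), 27-41.

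[20] H.F. Trotter, *On the product of semi-groups of operators*, Proc. Amer. Math. Soc., **10**(1959), 545-551.
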